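# The Joint Law of All Entries in Low-Rank Matrix Completion With Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias, Li and Peng (2022) proved that an entry of the de-biased matrix completion estimator is approximately Gaussian under heterogeneous sub-exponential noise, provided that its first-order variance is not too small. They asked what happens otherwise. We couple the whole error matrix to an explicit bilinear function of independent Gaussian vectors, one for each row and column. The coupling error at an entry adapts to the leverage and noise level of its own row and column, and does not involve the condition number. This gives the joint law of all entries, including entries whose first-order variance vanishes with their leverage. For Poisson and binary data with uneven activity levels, we also find the exact range of the normal approximation: an entry is asymptotically normal if and only if the expected counts observed in its row and in its column both diverge.

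## 1. Introduction

In noisy matrix completion, a random fraction $p$ of the entries of a low-rank matrix $M^*\in\mathbb R^{m\times n}$ is observed with noise. To put error bars on a completed matrix, one needs the distribution of its error. Chen et al. (2019) found this distribution for an entry of a de-biased estimator $M^{\rm d}$ under homogeneous Gaussian noise. Farias, Li and Peng (2022), henceforth FLP, extended the result to heterogeneous sub-exponential noise, with sales and click data in mind. They showed that $M^{\rm d}_{ij}-M^*_{ij}$ is approximately $\mathcal N(0,s_{ij}^2)$ for an explicit $s_{ij}$.

Their error bound is a remainder common to all entries, divided by $s_{ij}$. It is therefore uninformative for rows and columns of low leverage or low activity, such as a slow product in a small store. FLP pose the case $s_{ij}\approx0$ as an open question. Their theorem also concerns one entry at a time.

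**From One Entry to the Whole Matrix:** We show that the error matrix is close, simultaneously in all entries, to
$$W_{ij}=g_i^\top V_j^*+U_i^{*\top}g_j+g_i^\top\Sigma^{*-1}g_j .$$
Here $U^*\Sigma^*V^{*\top}$ is the SVD of $M^*$, and the $m+n$ Gaussian vectors attached to the rows and columns are independent. The last term governs the entries at which the Gaussian part degenerates. Table 1 summarizes the gains.

| | FLP | This paper |
|---|---|---|
| Required $mp$ | $\kappa^4\mu^2r^2\log^3n$ | $\mu^2r^2\log^2n$ |
| Required $\sigma_{\min}/\sqrt{n/p}$ | $L\kappa^2\sqrt{\mu r\log^3n}$ | $\bar\sigma+L\log^2n\sqrt{\mu/(mp)}$ |
| Distributional error, one entry | no bound as $s_{ij}\to0$ | $\log^{9/2}n/\sqrt{np}$ at every entry |
| Distributional error, all entries jointly | not treated | $(\log^{11}n/(np))^{1/4}$ |
| Poisson counts needed in the row and column | $\gg(np)^{2/3}$ | $\to\infty$, which is also necessary |

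*Table 1. The last three rows refer to the scalings in Section 4. The largest noise standard deviation is $\bar\sigma$.*

**Related Work:** Three lines of work are relevant. The first is *inference for incomplete low-rank matrices*. Xia and Yuan (2021) treat linear forms, Yan, Chen and Fan (2024) treat heteroskedastic PCA, and Ma and Xia (2024) treat tensors with heteroskedastic sub-exponential noise. The closest simultaneous result is by Huang and Gu (2026), who justify a multiplier bootstrap for missing-entry means in exponential-family factor models. These are all first-order Gaussian approximations. Huang and Gu bound the remainder uniformly over rows, and their main statement takes the condition number and the ratio of noise variances to be bounded. Neither needs to be bounded here.

The second is *inference with a vanishing gradient*. Products of normal variables are familiar limits in mediation analysis; see Bei and Navjeevan (2026). The product of the two factor errors also appears in Chen et al. (2019) and in FLP, where it is treated as a remainder.

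The third supplies our *tools*. The leave-one-out argument follows Ma et al. (2018), Ding and Chen (2020) and Chen et al. (2020), including the idea of analyzing an estimator through an auxiliary iteration started from the truth. Our coupling lemma is a relative of Zaitsev's (1987) theorem, proved by the transport method of Bonis (2020); see also Fang and Koike (2023).

**Notation:** A *line* is a row or a column. The letters $i,k$ index rows, $j,l$ index columns, and $v$ indexes lines. Rows and columns are regarded as disjoint index sets, so $g_i$ and $g_j$ are always different objects. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\circ$ for the entrywise product. Rows of singular vector matrices, such as $U_i^*$, are treated as column vectors. Constants in $\lesssim$ and $O(\cdot)$ are absolute unless a scaling regime is specified.

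## 2. Model

Let $2\le m\le n$, and let $M^*=U^*\Sigma^*V^{*\top}$ have rank $r$, smallest nonzero singular value $\sigma_{\min}$ and condition number $\kappa$. We observe $O=M^*+E$ on a set $\Omega$. The operator $P_\Omega$ sets entries outside $\Omega$ to zero. Put $u_i=\|U_i^*\|$ and $u_j=\|V_j^*\|$. The assumptions are those of FLP.

**Assumption 1 (Uniform Sampling).** The events $\{(i,j)\in\Omega\}$ are independent and have probability $p$.

**Assumption 2 (Incoherence).** $u_i^2\le\mu r/m$ and $u_j^2\le\mu r/n$ for all $i,j$.

**Assumption 3 (Independent Sub-exponential Noise).** The $E_{ij}$ are independent of each other and of $\Omega$. They have mean zero and variance $\sigma_{ij}^2$, and $\mathbb E\exp(|E_{ij}|/L)\le2$.

Let $\bar\sigma_v$ be the largest $\sigma_{ij}$ in line $v$, and let $\bar\sigma=\max_v\bar\sigma_v$.

## 3. Algorithm

We use the objective and the de-biasing step of Chen et al. (2019) and FLP.

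1. Let $(X,Y)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$ minimize
$$f(X,Y)=\tfrac1{2p}\|P_\Omega(XY^\top-O)\|_F^2+\tfrac\lambda{2p}\big(\|X\|_F^2+\|Y\|_F^2\big).$$
2. Set $X^{\rm d}=X\big(I+\frac\lambda p(X^\top X)^{-1}\big)^{1/2}$, define $Y^{\rm d}$ likewise, and return $M^{\rm d}=X^{\rm d}Y^{{\rm d}\top}$. Return zero if an inverse does not exist.

FLP approximate Step 1 by polynomially many gradient steps. We analyze the exact minimizer instead. We prove that, with high probability, $XY^\top$ is the unique solution of the convex program
$$\min_M\ \tfrac12\|P_\Omega(M-O)\|_F^2+\lambda\|M\|_*, \tag{1}$$
so Step 1 is tractable. Step 2 then adds $\lambda/p$ to each nonzero singular value.

## 4. Results

Define the $r\times r$ covariance matrices
$$A_i=\frac1p\sum_l\sigma_{il}^2V_l^*V_l^{*\top},\qquad A_j=\frac1p\sum_k\sigma_{kj}^2U_k^*U_k^{*\top}.$$
Let $g_v\sim\mathcal N(0,A_v)$ be independent over all lines, and put
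$$Q_{ij}(x,y)=x^\top V_j^*+U_i^{*\top}y+x^\top\Sigma^{*-1}y,\qquad W_{ij}=Q_{ij}(g_i,g_j).$$
The variance of $W_{ij}$ is
$$w_{ij}^2=s_{ij}^2+\operatorname{tr}(A_i\Sigma^{*-1}A_j\Sigma^{*-1}),\qquad s_{ij}^2=V_j^{*\top}A_iV_j^*+U_i^{*\top}A_jU_i^*,$$
where $s_{ij}^2$ is the variance found by FLP.

The error bounds use the quantities
$$\sigma_0=L\log^2n\sqrt{\frac\mu{mp}},\quad \tau_v=(\bar\sigma_v+\sigma_0)\sqrt{\frac{r\log n}p},\quad \zeta=\frac{\sigma_0r\log n}{\sqrt p},\quad \gamma=\frac\lambda{p\sigma_{\min}}+\frac{\mu r\log n}{\sqrt{mp}} .$$
Here $\tau_v$ bounds the projected noise in line $v$, $\zeta$ is the cost of making that noise Gaussian, and $\gamma$ is the relative accuracy of our expansion. Set
$$\Theta_{ij}=\tau_iu_j+\tau_ju_i+\frac{\tau_i\tau_j}{\sigma_{\min}}+\frac\lambda pu_iu_j,\qquad \Xi_{ij}=\gamma\Theta_{ij}+\zeta\Big(u_i+u_j+\frac{\tau_i+\tau_j}{\sigma_{\min}}\Big),$$
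and let $\eta_{ij}=\Xi_{ij}/w_{ij}\in(0,\infty]$.

**Theorem 1.** *Suppose that, for a large enough absolute constant $C_0$,*
$$mp\ge C_0\mu^2r^2\log^2n,\qquad C_0(\bar\sigma+\sigma_0)\sqrt{np}\le\lambda\le\min\{p\sigma_{\min}/C_0,\ nL\}. \tag{2}$$

*(a) The data and $(g_v)$ can be defined on one probability space so that, with probability $1-O(n^{-10})$,*
$$|M^{\rm d}_{ij}-M^*_{ij}-W_{ij}|\lesssim\Xi_{ij}\qquad\text{for all }(i,j).$$

*(b) For every $(i,j)$,*
$$\sup_t\big|\mathbb P(M^{\rm d}_{ij}-M^*_{ij}\le t)-\mathbb P(W_{ij}\le t)\big|\lesssim\eta_{ij}\log(2+1/\eta_{ij})+n^{-10}.$$

*(c) For every set $\mathcal I$ of entries and all intervals $I_{ij}$,*
$$\Big|\mathbb P\big(M^{\rm d}_{ij}-M^*_{ij}\in I_{ij}\ \forall(i,j)\in\mathcal I\big)-\mathbb P\big(W_{ij}\in I_{ij}\ \forall(i,j)\in\mathcal I\big)\Big|\lesssim\max_{\mathcal I}\sqrt{\eta_{ij}}\,\log n+n^{-10}.$$

To read the theorem, consider the regime
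$$m\asymp n,\qquad\mu,r=O(1),\qquad\lambda\asymp(\bar\sigma+\sigma_0)\sqrt{np}. \tag{3}$$
Fix $c>0$, and call line $v$ *regular* if
$$pA_v\succeq c\,\bar\sigma_v^2I\qquad\text{and}\qquad\bar\sigma_v\ge c\,(\bar\sigma\sqrt n\,u_v+\sigma_0).$$
A regular line may have zero leverage, and regular lines may have noise levels of different orders. If $i$ and $j$ are regular, then
$$w_{ij}\asymp\frac{\bar\sigma_iu_j+\bar\sigma_ju_i}{\sqrt p}+\frac{\bar\sigma_i\bar\sigma_j}{p\sigma_{\min}} .$$
Comparing this with $\Xi_{ij}$ term by term gives
$$\eta_{ij}\lesssim\gamma\log n+\frac{L\log^{7/2}n}{\min(\bar\sigma_i,\bar\sigma_j)\sqrt{np}}. \tag{4}$$
This bound involves neither $s_{ij}$ nor $\kappa$. In the usual scaling $\sigma_{ij}\asymp L\asymp1$ and $\sigma_{\min}\gtrsim n$, every line is regular. Then $\eta_{ij}\lesssim\log^{7/2}n/\sqrt{np}$ at all $mn$ entries, which gives the rates in Table 1.

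The next statement recovers the normal approximation and identifies when it fails.

**Corollary 1.** *Assume (2) and $s_{ij}>0$.*

*(a) For every variance profile,*
$$\sup_t\Big|\mathbb P\Big(\frac{M^{\rm d}_{ij}-M^*_{ij}}{s_{ij}}\le t\Big)-\Phi(t)\Big|\lesssim\frac1{s_{ij}}\Big(\gamma\Theta_{ij}+\frac{\tau_i\tau_j}{\sigma_{\min}}+\frac{L\mu r\log n}{mp}\Big)+n^{-10}.$$

*(b) If $n\to\infty$ and $\eta_{ij}\to0$, then $(M^{\rm d}_{ij}-M^*_{ij})/s_{ij}\Rightarrow\mathcal N(0,1)$ if and only if $s_{ij}/w_{ij}\to1$.*

FLP write out their proof for $m=n$, with $\lambda\asymp L\log n\sqrt{np}$. For large $n$ their hypotheses imply (2), and also $\tau_v\lesssim L\log n\sqrt{r/p}$. The bound in (a) is then at most a constant times
$$\frac1{s_{ij}}\Big(\frac{L^2\mu r\log^2n}{p\sigma_{\min}}+\frac{L\mu^2r^2\log^2n}{np}\Big)+n^{-10}.$$
This is their bound without the factors $\kappa^5\log n$ and $\kappa^4$, and without the term in $s_{ij}^{-3}$. Two examples show what lies beyond it.

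*1. Homogeneous Noise.* Let $\sigma_{ij}=\sigma$, and let $\xi,\xi'$ denote independent standard Gaussian vectors. If $u_i=u_j=0$, then $s_{ij}=0$ and $W_{ij}=\sigma^2p^{-1}\xi^\top\Sigma^{*-1}\xi'$. For rank two with equal singular values, this is a Laplace law.

The joint law is informative at ordinary entries too. Take $m=n$, $M^*=\mathbf 1\mathbf 1^\top$, $\sigma=1$ and $L=O(1)$. Then
$$W_{ij}=\frac{\xi_i+\xi'_j}{\sqrt{np}}+\frac{\xi_i\xi_j'}{np}.$$
Under (3) with $np\gg\log^8n$, Theorem 1(a) and (4) show that
$$\sqrt{2\log n}\,\Big(\sqrt{np}\,\max_{ij}(M^{\rm d}_{ij}-M^*_{ij})-2\Phi^{-1}(1-1/n)\Big)$$
converges in law to the sum of two independent standard Gumbel variables.

*2. Poisson and Binary Noise.* Let $O_{ij}$ be Poisson with mean $M^*_{ij}$, or Bernoulli with mean $M^*_{ij}\le1/2$. Suppose that $m\asymp n$, $r$ is fixed, and
$$M^*_{ij}\asymp\theta\alpha_i\alpha_j,\qquad\sigma_{\min}\gtrsim\theta n, \tag{5}$$
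for an overall intensity $\theta\in(0,1]$ and activity levels $\alpha_v\in(0,1]$. Put $N=np\theta$, and let $N_v$ be the expected total count observed in line $v$.

**Corollary 2.** *Assume (5), $N/\log^{12}n\to\infty$, and $\lambda=C\sqrt N$ for a large constant $C$. Then*
$$\frac{M^{\rm d}_{ij}-M^*_{ij}}{s_{ij}}\Rightarrow\mathcal N(0,1)\quad\text{if and only if}\quad\min(N_i,N_j)\to\infty .$$
*Moreover, $\eta_{ij}\lesssim\log^{7/2}n/\sqrt{\min(N_i,N_j)}$ whenever $N_i,N_j\ge\log^4n$.*

For comparison, let $\theta=1$ and $N_i=N_j$. Then $s_{ij}\asymp N_i^{3/2}/(np)^2$, so the FLP bound tends to zero only if $N_i\gg(np)^{2/3}$.

**Empirical Inference:** The independence of the $g_v$ yields a simultaneous band with an explicit critical value. Let $U^{\rm d}\Sigma^{\rm d}V^{{\rm d}\top}$ be the SVD of $M^{\rm d}$, and put
$$\hat A_i=p^{-2}\sum_{l:(i,l)\in\Omega}(O_{il}-M^{\rm d}_{il})^2\,V^{\rm d}_lV_l^{{\rm d}\top}.$$
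Define $\hat A_j$ symmetrically. For fixed $\alpha\in(0,1)$, let $z>0$ solve $\mathbb P(\chi_r^2\le z^2)^{m+n}=1-\alpha$.

**Corollary 3.** *Assume (2) and (3). Suppose that all lines are regular and that $\gamma+\sigma_0/\min_v\bar\sigma_v=o(\log^{-3/2}n)$. With probability at least $1-\alpha-o(1)$, all entries satisfy*
$$|M^{\rm d}_{ij}-M^*_{ij}|\le z\|\hat A_i^{1/2}V_j^{\rm d}\|+z\|\hat A_j^{1/2}U_i^{\rm d}\|+z^2\|\hat A_i^{1/2}(\Sigma^{\rm d})^{-1}\hat A_j^{1/2}\|.$$

**Aside: The Remaining Case.** These results answer the question of FLP for regular lines, however small their leverage, and they locate the boundary of normality in model (5). They do not give a limit law for every variance profile. For example, if row $i$ and column $j$ have ordinary leverage but no noise, then $w_{ij}=0$. The error is then inherited from the rest of the matrix, and Theorem 1(a) only bounds it.

## 5. Proof Overview

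Define the projected noise of each line by
$$a_i=\frac1p\sum_{l:(i,l)\in\Omega}E_{il}V_l^*,\qquad a_j=\frac1p\sum_{k:(k,j)\in\Omega}E_{kj}U_k^* .$$
Thus $\operatorname{Cov}(a_v)=A_v$. The main step is a second-order expansion whose remainder is specific to each entry.

**Theorem 2.** *Under (2), with probability $1-O(n^{-10})$, program (1) has a unique solution, this solution has rank $r$, $\|a_v\|\lesssim\tau_v$ for all $v$, and*
$$|M^{\rm d}_{ij}-M^*_{ij}-Q_{ij}(a_i,a_j)|\lesssim\gamma\Theta_{ij}\qquad\text{for all }(i,j).$$

The proof, in Appendix A, shows that removing the randomness of line $v$ moves the fit by only $O(\tau_v+\lambda u_v/p)$. Each remainder attached to that line is smaller by a further factor $\gamma$.

Two lemmas, proved in Appendix B, turn the expansion into a statement about distributions. Every observation enters one row sum and one column sum. The first lemma shows that these sums can nevertheless be replaced by independent Gaussians, with no condition on their covariances.

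**Lemma 1.** *For $e=(i,j)\in[m]\times[n]$, let $\omega_e$ be independent centered random vectors in $(\mathbb R^r)^{m+n}$. Suppose that $\omega_e$ is supported on blocks $i$ and $j$, and that $\|\omega_e\|\le b$. Then $a=\sum_e\omega_e$ can be coupled with mutually independent $g_v\sim\mathcal N(0,\operatorname{Cov}a_v)$ so that, with probability $1-O(n^{-10})$,*
$$\max_v\|a_v-g_v\|\lesssim b\sqrt r\log^2n .$$

**Lemma 2.** *Let $x,y$ be independent standard Gaussian vectors. Let $Q_s=b_s^\top x+c_s^\top y+x^\top C_sy$ be a family of at most $2n^2$ forms, each of variance one. For all real $z_s$ and $\eta>0$:*

*(a) $\mathbb P(|Q_1-z_1|\le\eta)\lesssim\eta\log(2+1/\eta)$;*

*(b) $\mathbb P\big(-\eta<\max_s(Q_s-z_s)\le0\big)\lesssim\sqrt\eta\log n+n^{-10}$.*

*Proof of Theorem 1.* By Appendix A.1 we may assume $|E_{ij}|\lesssim L\log n$. Lemma 1 applies to $(a_v)$ with $b\asymp p^{-1}L\log n\sqrt{\mu r/m}$, and gives $\max_v\|a_v-g_v\|\lesssim\zeta$. With probability $1-O(n^{-10})$ we also have $\|a_v\|,\|g_v\|\lesssim\tau_v$ for all $v$. Hence
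$$|Q_{ij}(a_i,a_j)-W_{ij}|\lesssim\zeta\big(u_i+u_j+(\tau_i+\tau_j)/\sigma_{\min}\big),$$
and Theorem 2 gives (a).

On this event, the indicators of $M^{\rm d}_{ij}-M^*_{ij}\in I_{ij}$ and of $W_{ij}\in I_{ij}$ are both sandwiched between the indicators that $W_{ij}$ lies in $I_{ij}$ shrunk, and enlarged, by $C\eta_{ij}w_{ij}$. Lemma 2, applied to the forms $\pm W_{ij}/w_{ij}$, gives (b) and (c). ∎

## 6. Conclusion

The error of de-biased matrix completion is described, jointly over entries, by one independent Gaussian vector per row and per column. The description survives when leverage vanishes. For count data, normality holds exactly when the observed counts diverge.

Two questions remain. One is the law of entries in nearly noiseless lines of high leverage. The other is the sample size: (2) is quadratic in $\mu r$, whereas noiseless recovery needs only linear dependence (H. Yan et al., 2026).

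## Appendix A. Proof

The cited facts (F1)–(F6) are stated in Appendix B.

### A.1 Preliminaries

We drop the stars on $U,\Sigma,V$ and rescale so that $\sigma_{\min}=1$. Put
$$q=\log n,\quad\omega=\sqrt{\mu rq},\quad\rho=\omega^2/\sqrt{mp},\quad\epsilon=\lambda/p,\quad d_v=\tau_v+\epsilon u_v .$$
Then $\gamma=\epsilon+\rho$. Taking $C_0$ large makes $\gamma$ small and $n$ large. By (2),
$$\tau_v\le\epsilon\omega/\sqrt n,\qquad d_i\le2\epsilon\omega/\sqrt m,\qquad d_j\le2\epsilon\omega/\sqrt n. \tag{6}$$

*Reduction to bounded noise.* As in FLP, we truncate while keeping the mean zero. Let $B=60Lq$ and $\bar E_{ij}=E_{ij}\mathbf 1\{|E_{ij}|\le B\}$. Independently with probability $\pi=n^{-14}$, replace $\bar E_{ij}$ by $-(1-\pi)\pi^{-1}\mathbb E\bar E_{ij}$. Since $\mathbb P(|E_{ij}|>x)\le2e^{-x/L}$, the new entries are independent, centered and bounded by $B$. They all equal the old entries with probability $1-O(n^{-12})$.

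Each variance changes by $O(L^2n^{-14})$. Hence $\bar\sigma_v$ changes by at most $\sigma_0$, while $A_v^{1/2}$ and $s_{ij}$ change by $O(Ln^{-7}/\sqrt p)$. These changes are absorbed by $\zeta$ in Theorem 1 and by the term $L\mu rq/(mp)$ in Corollary 1. We therefore assume $|E_{ij}|\le B$.

*Concentration.* Let $Z=P_\Omega(E)/p$ and $D_{ij}=\mathbf 1\{(i,j)\in\Omega\}/p-1$. Write $Z_v$ for line $v$ of $Z$ as a row vector, and $D_v$ for the diagonal matrix formed from line $v$ of $D$. By (F2) and the Chernoff bound,
$$\|Z\|\le\epsilon/8,\qquad\|D\|\lesssim\sqrt{n/p},\qquad\|D_i\|_F\lesssim\sqrt{n/p},\qquad\|D_j\|_F\lesssim\sqrt{m/p}. \tag{7}$$
If $Y$ has $r$ columns and is independent of line $v$, then (F1) gives
$$\|Z_vY\|\lesssim\bar\sigma_v\sqrt{q/p}\,\|Y\|_F+\frac{Bq}p\|Y\|_{2,\infty}\lesssim\tau_v\Big(\|Y\|+\frac{\sqrt m}\omega\|Y\|_{2,\infty}\Big). \tag{8}$$
In particular $\|a_v\|\lesssim\tau_v$. Likewise (F1) gives $\|U^\top ZV\|\lesssim\max_v\tau_v\le\epsilon\rho$.

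We use $O(n\log n)$ such bounds, each failing with probability $O(n^{-13})$. Conditional bounds are applied with the actual norms of the conditioning matrices, so their validity does not depend on any induction hypothesis. We work on the intersection of these events.

*Perturbation.* Let $\mathcal S(H)$ be the result of soft-thresholding the singular values of $M^*+H$ at level $\epsilon$. Soft-thresholding is the proximal map of $\epsilon\|\cdot\|_*$, so it is nonexpansive in Frobenius norm.

Suppose $\|H\|\le\epsilon/3$, and let $\hat U\hat\Sigma\hat V^\top$ be the top-$r$ SVD of $M^*+H$. Then $\mathcal S(H)=\hat U(\hat\Sigma-\epsilon I)\hat V^\top$. Define
$$R_U=\hat U^\top U,\quad R_V=\hat V^\top V,\quad\hat a_i=\hat V^\top H^\top e_i,\quad\hat a_j=\hat U^\top He_j,\quad[G]_H=\|G\hat V\|_F+\|G^\top\hat U\|_F .$$

**Lemma 3.** *Let $\|H\|,\|H'\|\le\epsilon/3$.*

*(a) $\|\mathcal S(H)-\mathcal S(H')\|_F\le[H-H']_H$.*

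*(b) Let $M,M'$ have rank $r$, with $r$-th singular values at least $1/2$. Their singular bases agree, up to rotation, within $O(\|M-M'\|_F)$. Also $M-M'=FY^\top+XG^\top$, where $Y$ is the right basis of $M$, $X$ is the left basis of $M'$, and $\|F\|_F,\|G\|_F\le\|M-M'\|_F$.*

*(c) $\|\hat U-UR_U^\top\|\le\epsilon$, $R_U$ is within $O(\epsilon)$ of an orthogonal matrix, and $\hat U_i=R_UU_i+\hat\Sigma^{-1}\hat a_i+O(\epsilon u_i)$. The same holds for $\hat V$. Moreover $R_V^\top\hat\Sigma^{-1}R_U=\Sigma^{-1}+O(\epsilon)$.*

*(d) Put $f_i=R_U^{-\top}U_i$ and $x_i=\hat a_i-(\hat U^\top H\hat V)^\top f_i$. Then*
$$f_i=\hat U_i-\hat\Sigma^{-1}x_i,\qquad(\hat U\hat\Sigma\hat V^\top-M^*)_{ij}=x_i^\top\hat V_j+f_i^\top\hat a_j .$$

*Proof.* (a) Let $G=H'-H$ and $G_\perp=(I-\hat U\hat U^\top)G(I-\hat V\hat V^\top)$. The part of $M^*+H+G_\perp$ orthogonal to $\hat U$ and $\hat V$ has norm at most $\epsilon/3+2\epsilon/3$. So $\mathcal S(H+G_\perp)=\mathcal S(H)$. Nonexpansiveness bounds the difference by $\|G-G_\perp\|_F\le[G]_H$.

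(b) We have $(I-XX^\top)M=(I-XX^\top)(M-M')$. This bounds the sines of the angles between the left spaces by $2\|M-M'\|$, and the right spaces are handled symmetrically. For the decomposition, take $F=(M-M')Y$. The rest is $-M'(I-YY^\top)$, whose columns lie in the span of $X$.

(c) Write $\hat U=UC+H\hat V\hat\Sigma^{-1}$, where $C=\Sigma R_V^\top\hat\Sigma^{-1}$. Multiplying by $I-UU^\top$ gives the first two claims. Multiplying by $U^\top$ gives $C=R_U^\top+O(\epsilon)$, and hence the row formula. Finally $R_V^\top\hat\Sigma^{-1}R_U=\Sigma^{-1}CR_U$.

(d) We have
$$M^*=UR_U^{-1}\hat U^\top M^*=UR_U^{-1}(\hat\Sigma\hat V^\top-\hat U^\top H).$$
Multiply by $\hat V$ and compare with $M^*\hat V=\hat U\hat\Sigma-H\hat V$. This gives $\hat\Sigma f_i=\hat\Sigma\hat U_i-x_i$. Substitute it into $M^*_{ij}=f_i^\top(\hat\Sigma\hat V_j-\hat a_j)$. ∎

The next bounds are standard; see Chen and Li (2019).

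**Lemma 4.** *We have $\|D\circ(XY^\top)\|\le\|D\|\|X\|_{2,\infty}\|Y\|_{2,\infty}$. For $J=FY^\top+XG^\top$,*
$$\|(D\circ J)Y'\|_F\le\|F\|_F\max_i\|Y^\top D_iY'\|+\|G\|_F\|D\|\|X\|_{2,\infty}\|Y'\|_{2,\infty},$$
$$\|(D\circ J)^\top X'\|_F\le\|G\|_F\max_j\|X^\top D_jX'\|+\|F\|_F\|D\|\|X'\|_{2,\infty}\|Y\|_{2,\infty}.$$

*Proof.* Row $i$ of $(D\circ(FY^\top))Y'$ is $F_i^\top Y^\top D_iY'$, and there is a symmetric formula for columns. The terms containing $\|D\|$ follow by duality from
$$\Big|\sum_{ij}D_{ij}\langle X_i\otimes X_i',Y_j\otimes Y_j'\rangle\Big|\le\|D\|\Big(\sum_i\|X_i\|^2\|X_i'\|^2\Big)^{1/2}\Big(\sum_j\|Y_j\|^2\|Y_j'\|^2\Big)^{1/2},$$
which holds for arbitrary matrices of compatible sizes. ∎

### A.2 Leave-one-out sequences

Let $\Pi_v$ set line $v$ to zero. Starting from $H_0=H_0^v=0$, define
$$M_t=\mathcal S(H_t),\qquad H_{t+1}=Z-D\circ(M_t-M^*),$$
$$M_t^v=\mathcal S(H_t^v),\qquad H_{t+1}^v=\Pi_v\big[Z-D\circ(M_t^v-M^*)\big].$$
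Let $U_t,V_t$ and $U_t^v,V_t^v$ be the top-$r$ singular bases of $M^*+H_t$ and $M^*+H_t^v$. We call all of these the bases of *generation $t$*. Everything with superscript $v$ is independent of line $v$ of $(Z,D)$. Let $T=\lceil10q\rceil$.

**Lemma 5.** *There is an absolute constant $K\ge1$ such that, for all $t\le T+1$ and all $v$,*
$$\|H_t\|,\|H_t^v\|\le\epsilon/4,\qquad[H_t-H_t^v]_{H_t}\le Kd_v .$$

*Proof.* The claim holds at $t=0$. Assume it at $t$. Implicit constants below do not depend on $K$, and we choose $C_0$ last so that $K\gamma$ is small.

*Step 1: consequences of the hypothesis.* Line $v$ of $H_t^v$ vanishes, so the vectors $\hat a_v$ belonging to $H_t$ satisfy $\|\hat a_v\|\le Kd_v$. Lemma 3(a)–(c) and (6) give
$$\|V_t\|_{2,\infty}\lesssim\omega/\sqrt n,\qquad\|U_t\|_{2,\infty},\ \|U_t^v\|_{2,\infty},\ \|V_t^v\|_{2,\infty}\lesssim\omega/\sqrt m. \tag{9}$$

Let $\Delta=M_t-M^*$. By Lemma 3(d), its entries are $(x_i-\epsilon\hat U_i)^\top\hat V_j+f_i^\top\hat a_j$, where $\|x_i-\epsilon\hat U_i\|\lesssim Kd_i$ and $\|f_i\|\lesssim u_i$. Lemma 4 then gives $\|D\circ\Delta\|\lesssim K\epsilon\rho$. The same formula and its transposed version show that
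$$\text{line $v$ of $\Delta$ has Euclidean norm }O(Kd_v)\text{ and entries }O(Kd_v\omega/\sqrt m). \tag{10}$$

Let $J^v=M_t-M_t^v$. By Lemma 3(a,b), $J^v=FV_t^\top+U_t^vG^\top$, where $J^v$, $F$ and $G$ have Frobenius norm at most $Kd_v$. So (10) also holds for $\Delta^v=M_t^v-M^*$. By (7) and (9),
$$\|D\circ J^v\|_F\lesssim Kd_v\omega/\sqrt p\lesssim K\epsilon\rho .$$
Thus $Z-D\circ\Delta$ and $Z-D\circ\Delta^v$ have norm at most $\epsilon/4$. This proves the first claim at $t+1$.

*Step 2: the sampling operator.* Put
$$\beta=\max_v\,[H_{t+1}-H_{t+1}^v]_{H_{t+1}}/d_v,\qquad\Lambda=1+\epsilon\beta .$$
As in Step 1, generation $t+1$ satisfies (9) with an extra factor $\Lambda$. Up to rotation, its bases with superscript $v$ are within $O(\beta d_v)=O(\Lambda\omega/\sqrt m)$ of $U_{t+1},V_{t+1}$. By (7) and $\|D_i\|\le1/p$, each of its right bases $Y'$ satisfies $\|D_iY'\|\lesssim\Lambda\omega/\sqrt p$. Generation $t$ satisfies the same bounds with $\Lambda$ replaced by $1$.

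We claim that
$$\|Y^\top D_iY'\|\lesssim\Lambda\rho \tag{11}$$
for every right basis $Y$ of generation $t$ and every right basis $Y'$ of generation $t$ or $t+1$. If both have superscript $i$, then (F1) gives the bound
$$\Lambda\omega\sqrt{q/(mp)}+\Lambda q\omega^2/(mp)\lesssim\Lambda\rho .$$
Replacing either basis by another of the same generation changes the norm by $O(\Lambda\cdot\omega m^{-1/2}\cdot\omega p^{-1/2})=O(\Lambda\rho)$. This proves (11). The same argument applies to left bases and $D_j$. Lemma 4 now gives
$$[D\circ J^v]_{H_{t+1}}\lesssim\Lambda K\rho\,d_v. \tag{12}$$

*Step 3: the omitted line.* We treat a row $i$; the argument for a column is the same. Let $h$ be row $i$ of $Z-D\circ\Delta^i$. Then $\|h\|\le\epsilon/4$ and
$$H_{t+1}-H_{t+1}^i=e_ih-D\circ J^i. \tag{13}$$
By (F1), together with (10) for $\Delta^i$,
$$\|e_i^\top(D\circ\Delta^i)V_{t+1}^i\|\lesssim\Lambda Kd_i\Big(\omega\sqrt{\frac q{mp}}+\frac{q\omega^2}{mp}\Big)\lesssim\Lambda K\rho\,d_i. \tag{14}$$
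By (8), $\|Z_iV_{t+1}^i\|\lesssim\Lambda\tau_i$. Therefore
$$[e_ih]_{H_{t+1}}\lesssim\|hV_{t+1}^i\|+\|h\|\beta d_i+\|h\|(u_i+\beta d_i)\lesssim\Lambda d_i .$$
With (12) and (13), this gives $\beta\le C_1(1+\epsilon\beta)$ for an absolute constant $C_1\ge1$. Hence $\beta\le2C_1$, and $K=2C_1$ closes the induction. ∎

From now on, $K$ and $\Lambda$ are absolute constants.

### A.3 Identification of the estimator

Lemmas 3(a,b) and 4, with (9) and (11), give for $1\le t\le T$
$$\|M_{t+1}-M_t\|_F\le[D\circ(M_t-M_{t-1})]_{H_t}\le C\rho\|M_t-M_{t-1}\|_F .$$
We may assume $C\rho\le1/2$. Since $\|M_1-M_0\|_F\le\epsilon\sqrt n$, it follows that $\|M_{T+1}-M_T\|_F\le\epsilon n^{-6}$.

Let $\mathcal B$ be the closed set of matrices of rank at most $r$ within Frobenius distance $\epsilon n^{-5}$ of $M_T$. Put $H(M)=Z-D\circ(M-M^*)$ and $\Psi(M)=\mathcal S(H(M))$. For $M\in\mathcal B$, the bound $1/p\le n$ gives
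$$\|H(M)-H_{T+1}\|_F\le\epsilon n^{-4}. \tag{15}$$
So $\|H(M)\|\le\epsilon/3$, and the bases of $M$ and $\Psi(M)$ are within $O(n^{-4})$ of $U_T,V_T$ up to rotation. They therefore satisfy (9) and (11). The preceding argument shows that $\Psi$ is a $\frac12$-contraction on $\mathcal B$. As $\Psi(M_T)=M_{T+1}$, it maps $\mathcal B$ into itself. Let $\hat M$ be its fixed point and let $\hat H=H(\hat M)$.

Since $M^*+\hat H=\hat M-P_\Omega(\hat M-O)/p$, the fixed-point equation is the optimality condition of (1). It also gives
$$P_\Omega(O-\hat M)/\lambda=\hat U\hat V^\top+R,$$
where $R$ is orthogonal to $\hat U$ and $\hat V$, and $\|R\|\le1/3$.

Any other solution $M'$ agrees with $\hat M$ on $\Omega$, by strict convexity of the square. So $\hat U\hat V^\top+R$ is also a subgradient of the nuclear norm at $M'$. This forces the rows of $M'$ into the span of $\hat V$. Then $J=M'-\hat M$ has the form $F\hat V^\top$ and satisfies $D\circ J=-J$. Lemma 4 gives $\|J\|_F=\|(D\circ J)\hat V\|_F\le\frac12\|J\|_F$, so $J=0$.

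Finally, $\frac12(\|X\|_F^2+\|Y\|_F^2)\ge\|XY^\top\|_*$, with equality exactly for balanced factors. So the minimizers of $f$ are the balanced factorizations of $\hat M$. De-biasing them gives $M^{\rm d}=\hat U\hat\Sigma\hat V^\top$, the top-$r$ SVD of $M^*+\hat H$.

### A.4 Proof of Theorem 2

Let $P$ and $P^i$ project onto the spans of $V_{T+1}$ and $V_{T+1}^i$, so that $\|P-P^i\|\lesssim d_i$. Using (13), (12) and (14) at $t=T$,
$$e_i^\top H_{T+1}PV=hPV+O(\rho d_i)=hP^iV+O(\gamma d_i)=Z_iP^iV+O(\gamma d_i).$$
By Lemma 3(c) and (6), the matrix $Y=P^iV-V$ satisfies $\|Y\|\le\epsilon$ and $\|Y\|_{2,\infty}\lesssim\max_vd_v\lesssim\epsilon\omega/\sqrt m$. It is independent of row $i$, so (8) gives $\|Z_iY\|\lesssim\epsilon\tau_i$. Thus
$$e_i^\top H_{T+1}PV=a_i^\top+O(\gamma d_i).$$

By (15), passing from $H_{T+1}$ to $\hat H$ costs $O(\epsilon n^{-4})$. This is $O(\gamma d_i)$, because $\lambda\le nL$ implies $\epsilon\le n^{3/2}\tau_i$, and $\gamma\ge n^{-1/2}$.

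From here on, the notation of Lemma 3 refers to $\hat H$. We have shown that $\hat a_i=R_Va_i+O(\gamma d_i)$, and columns are symmetric. Also
$$\|\hat U^\top\hat H\hat V\|\lesssim\|U^\top ZV\|+\|\hat H-Z\|+\epsilon^2\lesssim\gamma\epsilon .$$
Consequently
$$x_i=R_Va_i+O(\gamma d_i),\qquad\hat a_j=R_Ua_j+O(\gamma d_j). \tag{16}$$
Lemma 3(c) gives $\hat V_j=R_VV_j+\hat\Sigma^{-1}R_Ua_j+O(\gamma(u_j+d_j))$. Hence
$$x_i^\top\hat V_j=a_i^\top V_j+a_i^\top\Sigma^{-1}a_j+O\big(\gamma d_i(u_j+d_j)\big),\qquad f_i^\top\hat a_j=U_i^\top a_j+O(\gamma u_id_j).$$
By Lemma 3(d), the sum of these two expressions is $M^{\rm d}_{ij}-M^*_{ij}$. Since $d_iu_j+u_id_j+d_id_j\lesssim\Theta_{ij}$, the theorem follows. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* (a) On the event of Theorem 2, the bilinear term is $O(\tau_i\tau_j/\sigma_{\min})$. The two linear terms share only the variable $Z_{ij}$. Replace it in one of them by an independent copy, at a cost of $O(B\mu r/(mp))$. The result is a sum of independent centered variables bounded by $B\mu r/(mp)$, with variance $s_{ij}^2$. The Berry–Esseen theorem and the Lipschitz continuity of $\Phi$ give the claim.

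(b) By Theorem 1(b), we may replace the error by $W_{ij}$. If $s_{ij}/w_{ij}\to1$, its bilinear part is negligible. Conversely, suppose $W_{ij}/s_{ij}\Rightarrow\mathcal N(0,1)$. Gaussian hypercontractivity gives $\mathbb EW_{ij}^4\le81w_{ij}^4$. Tightness and the Paley–Zygmund inequality show that $w_{ij}/s_{ij}$ is bounded. Uniform integrability then gives $w_{ij}^2/s_{ij}^2\to1$. ∎

*Corollary 2.* We use the original scale and the untruncated noise, with $L\asymp1$. Since $\theta n\lesssim\sigma_{\min}\le\|M^*\|_F$, we have $\sum_i\alpha_i^2\asymp\sum_j\alpha_j^2\asymp n$, and all nonzero singular values are of order $\theta n$. It follows that
$$u_v\asymp\alpha_v/\sqrt n,\qquad N_v\asymp N\alpha_v,\qquad\bar\sigma_v^2\asymp\theta\alpha_v,\qquad M^*_{ij}\asymp\sigma_{\min}u_iu_j .$$
Conditions (2) and (3) hold, with $\gamma\lesssim q/\sqrt N$.

Columns with $\alpha_l$ below a small constant contribute at most $I/2$ to $\sum_lV_lV_l^\top=I$. Therefore $pA_i\asymp\theta\alpha_iI$, and likewise for columns. Lines with $N_v\ge q^4$ are thus regular, and (4) gives the bound on $\eta_{ij}$. For all entries,
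$$s_{ij}\asymp M^*_{ij}(N_i^{-1}+N_j^{-1})^{1/2}.$$

Suppose $N_i,N_j\to\infty$. For $v\in\{i,j\}$ we have $\tau_v/(\sigma_{\min}u_v)\lesssim q^{5/2}N_v^{-1/2}$. So $\gamma\Theta_{ij}\lesssim q^6N^{-1/2}s_{ij}=o(s_{ij})$. By Chebyshev's inequality, the bilinear term is $O_P(M^*_{ij}/\sqrt{N_iN_j})=o_P(s_{ij})$.

The linear term is a weighted sum of the independent variables $\mathbf 1\{(k,l)\in\Omega\}E_{kl}$. Its variance is $s_{ij}^2+2\sigma_{ij}^2u_i^2u_j^2/p=(1+o(1))s_{ij}^2$. Its weights are
$$O\Big(\frac{\alpha_i+\alpha_j}{np}\Big)=O\big(M^*_{ij}(N_i^{-1}+N_j^{-1})\big)=o(s_{ij}).$$
Since $\mathbb E|E_{kl}|^3\lesssim\sigma_{kl}^2$, Lyapunov's condition holds. Theorem 2 gives the normal limit.

Conversely, suppose that $N_i$ is bounded along a subsequence. With probability at least $e^{-CN_i}$, every observed entry of row $i$ is zero. Every minimizer of $f$ then has $X_i=0$, so $M^{\rm d}_{ij}=0$. An atom of mass bounded away from zero rules out a normal limit. The same argument applies to $N_j$. ∎

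*Corollary 3.* Return to $\sigma_{\min}=1$. Put $\delta=\gamma+\sigma_0/\min_v\bar\sigma_v$ and $\nu_v=\bar\sigma_v/\sqrt p$. Regularity gives $A_v\asymp\nu_v^2I$, $d_v\lesssim\nu_v\sqrt q$ and $\zeta\lesssim\delta q\nu_v$. By Lemma 3(d),
$$M^{\rm d}_{ij}-M^*_{ij}=x_i^\top\hat V_j+\hat U_i^\top\hat a_j-x_i^\top\hat\Sigma^{-1}\hat a_j .$$
So the band holds whenever all the norms $\|\hat A_i^{-1/2}x_i\|$ and $\|\hat A_j^{-1/2}\hat a_j\|$ are at most $z$.

Write $\hat A_i=\hat G^\top\hat G$, where row $l$ of $\hat G$ is $p^{-1}\mathbf 1\{(i,l)\in\Omega\}(O_{il}-M^{\rm d}_{il})\hat V_l$. Let $G$ have rows $Z_{il}R_VV_l$. By (F2) and Lemma 3(c,d),
$$\|Z_i\|\lesssim\nu_i\sqrt n,\qquad\|\hat V_l-R_VV_l\|\lesssim\epsilon\sqrt{q/n},\qquad|M^{\rm d}_{il}-M^*_{il}|\lesssim\nu_iq/\sqrt n .$$
With (7) and (9), these give $\|\hat G-G\|_F\lesssim\gamma\sqrt q\,\nu_i$. By (F1), $\|\sum_lZ_{il}^2V_lV_l^\top-A_i\|\lesssim\delta\nu_i^2$. Hence $\hat A_i=R_VA_iR_V^\top+O(\delta\sqrt q\,\nu_i^2)$.

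By (16) and Lemma 1, $x_i=R_Vg_i+O(\delta q\nu_i)$. Therefore, uniformly in $i$,
$$\|\hat A_i^{-1/2}x_i\|=\|A_i^{-1/2}g_i\|+O(\delta q),$$
and the same holds for columns. The $m+n$ variables $\|A_v^{-1/2}g_v\|^2$ are independent $\chi_r^2$ variables. Since $z\asymp\sqrt q$, we have $\delta q=o(1/z)$. Shifting $z$ by $o(1/z)$ multiplies the tail probability by $1+o(1)$, which proves the claim. ∎

## Appendix B. Technical Lemmas

We use the following known results. In (F1) and (F2), all dimensions are at most $n$ and the failure probability is $O(n^{-13})$.

**(F1)** (Tropp 2015, Theorem 6.1.1.) Independent centered matrices with $\|X_s\|\le b$ satisfy $\|\sum X_s\|\lesssim\sqrt{\mathsf v\log n}+b\log n$, where $\mathsf v=\max(\|\sum\mathbb EX_sX_s^\top\|,\|\sum\mathbb EX_s^\top X_s\|)$.

**(F2)** (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13.) A matrix with independent centered entries, bounded by $b$ and of variance at most $\mathsf v$, has norm $O(\sqrt{n\mathsf v}+b\sqrt{\log n})$.

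**(F3)** (Pinelis 1994, Theorem 4.1.) For independent real variables $X_s$ and $q\ge2$,
$$\Big\|\sum(X_s-\mathbb EX_s)\Big\|_{L^q}\lesssim\Big(q\sum\mathbb EX_s^2\Big)^{1/2}+q\,\big\|\max|X_s|\big\|_{L^q}.$$

**(F4)** (Ambrosio, Gigli and Savaré 2008, Proposition 8.1.8.) Suppose a weakly continuous curve of probability measures solves the continuity equation on a bounded time interval. If its velocity field is integrable and uniformly Lipschitz in space, then the curve is the image of its initial measure under the flow of that field.

**(F5)** (Nazarov's inequality; Chernozhukov, Chetverikov and Kato 2017.) If $Y\in\mathbb R^d$ is Gaussian with unit variances, then $\mathbb P(Y\le y+\delta\mathbf 1)-\mathbb P(Y\le y)\le\delta(\sqrt{2\log d}+2)$ for all $y$ and $\delta>0$.

**(F6)** (Carbery and Wright 2001, Theorem 8.) A nonzero nonnegative polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(P\le\delta\,\mathbb EP)\lesssim\sqrt\delta$.

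Notation in the next two proofs is local, except that $q=\log n$. We may assume that $n$ is large.

### B.1 Proof of Lemma 1

Scale so that $b=1/2$. Rotate each block so that $\operatorname{Cov}a_v$ is diagonal, with entries $T_\alpha\le n$, where $\alpha$ indexes coordinates. Let $\xi$ be an independent standard Gaussian vector, and define
$$\ell_\alpha=\sqrt{T_\alpha+q},\qquad s_\alpha(t)^2=q+2\ell_\alpha t+t^2,\qquad X_\alpha(t)=\frac{\ell_\alpha}{\ell_\alpha+t}\big(a_\alpha+s_\alpha(t)\xi_\alpha\big).$$
Products and quotients of vectors below are coordinatewise.

The endpoints of this path are $X(0)=a+\sqrt q\,\xi$ and $X(\infty)=\ell\xi$. With probability $1-O(n^{-10})$, they are within $O(q\sqrt r)$, in every block, of $a$ and of $\sqrt T\xi$ respectively. The vector $\sqrt T\xi$ has the law required of $(g_v)$. By gluing couplings, it suffices to couple the laws of the two endpoints.

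*Transport.* Since $(\ell+t)^2-s^2=T$,
$$\dot X=\Gamma\,(T\xi/s-a),\qquad\Gamma_\alpha=\ell_\alpha/(\ell_\alpha+t)^2 .$$
The law of $X(t)$ solves the continuity equation with velocity $\mathbb E[\dot X\mid X(t)=x]$. This field is Lipschitz on bounded time intervals. Indeed, $\dot X$ is linear in $(X,a)$, and the derivative of $\mathbb E[a\mid X=x]$ is a rescaled conditional covariance of the bounded vector $a$.

By (F4), the flow couples the endpoints with distance at most
$$\int_0^\infty\Big\|\max_v\big\|\mathbb E[\dot X_v\mid X(t)]\big\|\Big\|_{L^q}dt \tag{17}$$
in the $L^q$ norm of the largest block. By Markov's inequality, it is enough to show that (17) is $O(\sqrt r\,q^2)$.

*An identity for the velocity.* Let $y_e=\omega_e-\omega_e'$, where the $\omega'_e$ are independent copies, so that $\|y_e\|\le1$. Put
$$\mathcal L_e=\exp\big(-\langle y_e/s,\xi\rangle-\|y_e/s\|^2/2\big).$$
For bounded $\phi$, a Gaussian change of mean followed by the exchange of $\omega_e$ and $\omega_e'$ gives
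$$\mathbb E[y_e\mathcal L_e\phi(a+s\xi)]=\mathbb E[y_e\phi(a-y_e+s\xi)]=-\mathbb E[y_e\phi(a+s\xi)]=-\mathbb E[\omega_e\phi(a+s\xi)].$$
Hence $\mathbb E[\dot X\mid X]=\mathbb E[\Gamma\mathcal R\mid X]$, where
$$\mathcal R=T\xi/s-\tfrac12\sum_ey_e(1-\mathcal L_e).$$
By Jensen's inequality and $(2n)^{1/q}\lesssim1$, it suffices to bound the $L^q$ norm of $(\Gamma\mathcal R)_v$ uniformly in $v$.

Only entries $e$ in line $v$ contribute to this block. Their other blocks are distinct, so their contributions are independent given $\xi_v$. We bound the conditional fluctuation and the conditional mean separately. Put $\bar s=\sqrt{q+t^2}$, so that $\|y_e/s\|\le1/\bar s\le q^{-1/2}$.

*Conditional fluctuation.* Given $y_e$, the inequality $|1-e^x|\le|x|e^{|x|}$ yields $\|1-\mathcal L_e\|_{L^q(\xi)}\lesssim\sqrt q/\bar s$. Apply (F3) given $\xi_v$, and then Minkowski's inequality. Since $\sum_e\mathbb Ey_{e\alpha}^2=2T_\alpha$, each coordinate $\alpha$ of block $v$ satisfies
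$$\big\|\mathcal R_\alpha-\mathbb E[\mathcal R_\alpha\mid\xi_v]\big\|_{L^q}\lesssim\frac{q\sqrt{T_\alpha}+q^{3/2}}{\bar s}\lesssim\frac{q\ell_\alpha}{\bar s}.$$
After multiplication by $\Gamma$, the block has $L^q$ norm $O(\sqrt r\,q\min(1,2n/t^2)/\bar s)$. The integral of this bound over $t$ is $O(\sqrt r\,q^2)$.

*Conditional mean.* Let $x_e=\langle(y_e/s)_v,\xi_v\rangle$ and $c_e=\|(y_e/s)_v\|$. Integrating out the other block of $\xi$ replaces $\mathcal L_e$ by $\exp(-x_e-c_e^2/2)$. The vector $y_e$ is symmetric, and $\frac12\sum_e\mathbb E[y_{e,v}x_e\mid\xi_v]=(T\xi/s)_v$. Therefore
$$\mathbb E[\mathcal R_v\mid\xi_v]=\tfrac12\sum_e\mathbb E[y_{e,v}\chi_e\mid\xi_v],\qquad\chi_e=x_e-e^{-c_e^2/2}\sinh x_e .$$
We have $|\chi_e|\lesssim|x_e|(x_e^2+c_e^2)e^{|x_e|}$, so $\|\chi_e\|_{L^q(\xi)}\lesssim q^{3/2}c_e^3$.

Since $\Gamma_\alpha^2T_\alpha\le1$, we have $\sum_e\operatorname{Cov}((\Gamma y_e)_v)\preceq2I$. By Cauchy–Schwarz in each direction,
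$$\big\|\mathbb E[(\Gamma\mathcal R)_v\mid\xi_v]\big\|\le\Big(\sum_e\mathbb E[\chi_e^2\mid\xi_v]\Big)^{1/2}.$$
The right side has $L^q$ norm $O\big(q^{3/2}(\sum_e\mathbb Ec_e^6)^{1/2}\big)$.

Next, $\|y_e\|\le1$ and Cauchy–Schwarz give $c_e^4\le\sum_{\alpha\in v}y_{e\alpha}^2/s_\alpha^4$. Using $s_\alpha^2\ge\max(1,2\ell_\alpha t)$, we obtain
$$\sum_e\mathbb Ec_e^6\le\frac2{\bar s^2}\sum_{\alpha\in v}\frac{T_\alpha}{s_\alpha^4}\le\frac{2r\min(n,t^{-2})}{\bar s^2}.$$
The contribution of the conditional mean to (17) is thus at most a constant times
$$\sqrt r\,q^{3/2}\int_0^\infty\frac{\min(\sqrt n,1/t)}{\sqrt{q+t^2}}\,dt\lesssim\sqrt r\,q^2 .\qquad∎$$

### B.2 Proof of Lemma 2

We may assume that $\eta$ is below a small constant. Let $G_s(y)=\|b_s+C_sy\|$ and $F_s(x)=\|c_s+C_s^\top x\|$. These are the standard deviations of $Q_s$ given $y$ and given $x$.

(a) We have $\mathbb EG_1^2+\mathbb EF_1^2\ge1$, so by symmetry assume $\mathbb EG_1^2\ge1/2$. Then (F6) gives $\mathbb P(G_1\le u)\lesssim u$. Conditioning on $y$ bounds the probability in (a) by
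$$\mathbb E\min(1,\eta/G_1)\lesssim\int_0^1\min(1,\eta/t)\,dt\lesssim\eta\log(2+1/\eta).$$

(b) Call $z_s-Q_s$ the *slack* of constraint $s$, and let $\mathcal A$ be the set where all slacks are nonnegative. Applying (F5) conditionally gives, for every $\delta>0$,
$$\mathbb P\big(\mathcal A,\ \exists s:\ z_s-Q_s<\delta G_s\big)+\mathbb P\big(\mathcal A,\ \exists s:\ z_s-Q_s<\delta F_s\big)\lesssim\delta\sqrt q. \tag{18}$$
Forms of zero conditional variance cannot satisfy these strict inequalities on $\mathcal A$, so they may be omitted when applying (F5).

Put $u=\sqrt{\eta/q}$. Let $\mathcal E$ be the event that

- $\mathcal A$ holds;
- $\|C_sy\|,\|C_s^\top x\|\le C\sqrt q\|C_s\|_F$ for all $s$;
- some constraint has slack below $\eta$ and has $F_s,G_s\le u$.

By (18) with $\delta=\eta/u$ and Gaussian concentration, the probability in (b) is at most $\mathbb P(\mathcal E)+O(q\sqrt\eta+n^{-10})$.

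On $\mathcal E$, let $s^*$ be the first constraint with the third property. Its form has variance one, so
$$1\le\|b_{s^*}\|+\|c_{s^*}\|+\|C_{s^*}\|_F\le2u+C'\sqrt q\|C_{s^*}\|_F .$$
Hence $\|C_{s^*}\|_F\gtrsim q^{-1/2}$.

Now perturb $y$ to $y'=\sqrt{1-\eta}\,y+\sqrt\eta\,y''$, where $y''$ is an independent copy. Given $(x,y)\in\mathcal E$, the symmetry of $y''$ and the Paley–Zygmund inequality show that
$$G_{s^*}(y')\ge\tfrac12\sqrt\eta\,\|C_{s^*}\|_F\ge cu$$
with probability bounded below by an absolute constant. So $\mathbb P(\mathcal E)\lesssim\mathbb P(\mathcal E,\ G_{s^*}(y')\ge cu)$.

Outside an event of probability $O(n^{-10})$,
$$|Q_s(x,y')-Q_s(x,y)|\le C\sqrt{\eta q}\,F_s(x)\qquad\text{for all }s.$$
Suppose that this holds together with $\mathcal E$ and $G_{s^*}(y')\ge cu$. There are two cases.

1. If $(x,y')\notin\mathcal A$, then some slack at $(x,y)\in\mathcal A$ is below $C\sqrt{\eta q}\,F_s(x)$.
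2. If $(x,y')\in\mathcal A$, then the slack of $s^*$ at $(x,y')$ is below $\eta+C\sqrt{\eta q}\,u$, which is $O(\sqrt{\eta q}\,G_{s^*}(y'))$.

The pairs $(x,y)$ and $(x,y')$ have the same law. By (18), each case has probability $O(q\sqrt\eta)$. ∎
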